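# SUPPORT RECOVERY BOUNDS FOR DEPENDENT COVARIATES AND GROWING SPARSITY THROUGH MAXIMAL CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to identify the $K$ covariates, out of $N$, on which an outcome depends. Aksoylar, Atia and Saligrama gave a mutual information bound for exchangeable covariates and fixed $K$, with a penalty for dependence and a typicality requirement. We remove the penalty, the typicality requirement and exchangeability, and we let $K$ grow up to $N/(\log N)^{C}$. We assume instead that, given an auxiliary variable, the conditional maximal correlation between disjoint blocks of covariates is bounded away from one. This holds for every exchangeable law, for well-conditioned Gaussian laws and for high-temperature Markov random fields of bounded degree. The bound uses a truncated mutual information and is intended for models with bounded information per sample.

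For regular models whose latent parameter has negligible cost, we prove a matching converse for exchangeable laws and for a class of non-exchangeable finite-alphabet laws. It covers exact recovery when $K=N^{o(1)}$, and almost exact recovery for a range of polynomial $K$. As an application, we find the sharp threshold for exact recovery of binary signals in noiseless 1-bit compressive sensing with $K\le N^{1-c}$, for Gaussian designs that combine a well-conditioned correlation matrix with a common factor of any strength.

***Index Terms*—** Sparse signal processing, dependent covariates, maximal correlation, 1-bit compressive sensing, information theory

## 1. INTRODUCTION

In many high-dimensional data sets, an outcome is governed by a few of the recorded variables, and the variables are statistically dependent. Neighboring pixels, linked genetic markers and sensors exposed to a common disturbance are examples. Dependence lets an irrelevant variable imitate a relevant one, and we ask how many samples this costs.

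We work in the general sparse model of Aksoylar, Atia and Saligrama [1]. There are covariates $X=(X_1,\dots,X_N)$, an outcome $Y$ and an unknown set $S$ of $K$ indices with

$$P(Y|X)=P(Y|X_S).\tag{1}$$

The task is to find $S$ from $T$ samples of $(X,Y)$. Group testing and linear or quantized compressive sensing (CS) are special cases.

Following Malyutov [2] and Atia and Saligrama [3], one can regard $S$ as a message and the columns of the sample matrix as codewords. For independent and identically distributed (i.i.d.) covariates and fixed $K$, this leads to the sample complexity

$$\max_{\emptyset\ne A\subseteq S}\frac{|A|\log N}{I(X_A;Y|X_{S\setminus A})}.\tag{2}$$

Theorem 3.2 of [1] treats exchangeable covariates with $K$ fixed. It subtracts a dependence penalty from the denominator, and it controls the error only on a set of typical matrices. Aksoylar and Saligrama [4] removed these drawbacks for conditionally i.i.d. covariates, giving an error exponent bound for all $K$ and a mutual information formula for fixed $K$. Mutual information bounds for growing $K$ were developed in [5] and by Scarlett and Cevher [6], in both cases for i.i.d. covariates. The analyses in [4, 5, 6] all use the (conditional) independence of the columns outside $S$ from those inside.

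We replace that independence with a bound $\rho<1$ on conditional maximal correlations, and we allow $K$ to grow at the same time. Theorem 3.1 is a non-asymptotic sufficient condition of the form (2), valid up to $K=N/(\log N)^C$. It uses a truncated mutual information, and its leading constant is $1+\epsilon$ whatever the value of $\rho$.

Theorem 3.2 shows that this constant is exact for regular models whose latent parameter has negligible cost. It concerns exact recovery for $K=N^{o(1)}$ and almost exact recovery for $K\le N^{1-c}$. It applies to all exchangeable laws. It also applies to finite-alphabet laws with $\rho<1$ when $TK\le N^{1-c}$ and either the marginals agree or $T=N^{o(1)}$.

The main new step is a decomposition of the competing sets. Each competitor contains a core that carries almost all of its information about $Y$, and there are very few possible cores. We derive this from a variance inequality of Bradley [7] and the expectation threshold theorem of Park and Pham [8].

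For linear CS, order-wise bounds with a general Gaussian covariance appear in [9], and the equicorrelated case is studied in [1, 4]. Reeves, Xu and Zadik [10] found the sharp threshold for approximate recovery of binary signals from i.i.d. Gaussian designs. At bounded signal-to-noise ratio, we obtain its counterpart for well-conditioned correlated designs.

For 1-bit CS with i.i.d. Gaussian designs, the approximate recovery threshold $K\log_2(N/K)$ is due to [11, 12], and [13] gives order-wise bounds for exact recovery. The result of [1] allows a common correlation of order $K^{-3/2}$. We determine the exact recovery threshold for every common correlation, on top of any well-conditioned correlation matrix.

Section 2 describes the model. Section 3 states the general results, Section 4 applies them to CS, and Section 5 concludes. The proofs are in the Appendix.

## 2. PROBLEM SETUP

Logarithms are natural and $[N]=\{1,\dots,N\}$. Subscripts select covariates, and $X^T,Y^T$ denote the $T$ samples. Table 1 lists the recurring symbols.

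**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\omega=(S,\beta)$ | support and latent parameter |
| $P_\omega,\ E_\omega$ | probability and expectation given $\omega$ |
| $E_B$ | conditional expectation given $(\Theta,X_B)$ |
| $g$ | $\log(N/K-1)$ |
| $n_i$ | $\log\binom{N-K}{i}$, which is at least $ig$ for $i\le K$ |

The set $S$ is uniform among the $K$-subsets of $[N]$. The latent parameter $\beta$ is independent of $S$ and has an arbitrary prior. The vector $X$ takes values in $\mathcal X^N$, and all spaces are standard Borel.

We allow an auxiliary variable $\Theta$, jointly distributed with $X$, which may be constant. The pairs $(\Theta,X)$ are i.i.d. across samples and independent of $\omega$. Given these pairs and $\omega$, the outcomes are independent with densities

$$w_\omega(y)=p(y|X_S,\beta)$$

with respect to a $\sigma$-finite measure $\nu$. Here $X_S$ is listed in increasing order of index, and $p$ need not be symmetric.

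A decoder sees $(X^T,Y^T)$ and returns a $K$-set $\hat S$. Let $P_D(E)$ be the smallest achievable probability that $|S\setminus\hat S|>D$. Then $P(E)=P_0(E)$ is the error probability of the maximum likelihood decoder, with the likelihood averaged over $\beta$. The optimal decoders depend only on the posterior of $S$, so they use neither $\Theta$ nor the law of $X$.

**Definition 2.1** *The covariates are $\rho$-correlated given $\Theta$ if*

$$|E[ff']|\le\rho\,\|f\|_2\|f'\|_2\tag{3}$$

*whenever $A,A',B\subseteq[N]$ are disjoint with total size at most $N/2$, $f$ is a function of $(\Theta,X_{A\cup B})$, $f'$ is a function of $(\Theta,X_{A'\cup B})$, and $E_Bf=E_Bf'=0$.*

**Proposition 2.1** *Condition (3) holds in each of the following cases.*

1. *The covariates are independent given $\Theta$. Then $\rho=0$.*
2. *$X$ is any exchangeable vector and $\Theta$ is its empirical distribution. Then $\rho=1/3$.*
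3. *Given $\Theta$, $X$ is Gaussian with covariance eigenvalues in $[\lambda_1,\lambda_2]$, where $\lambda_1>0$. Then $\rho=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$.*
4. *$\Theta$ is constant and $X$ is a pairwise Markov random field with a finite alphabet, positive weights and bounded degree, which is spectrally independent and marginally bounded in the sense of [14]. Then $\rho<1$ depends only on the constants in these conditions.*

Case 2 includes laws that are not conditionally i.i.d., such as rows of constant weight. Case 4 includes the ferromagnetic Ising model in the tree uniqueness region [14].

For $B\subseteq[N]$, let $w_{\omega,B}(y)=E_B\,w_\omega(y)$. This is the density of $Y$ given $(\Theta,X_B)$ under $P_\omega$. For $A\subseteq S$ and a truncation level $M$, define

$$\ell_{\omega,A}=\frac{w_\omega(Y)}{w_{\omega,S\setminus A}(Y)},\qquad I_\omega(A)=E_\omega\log\ell_{\omega,A},\qquad I^M_\omega(A)=E_\omega\log\min(\ell_{\omega,A},M),$$

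with $0/0=1$. Thus $I_\omega(A)$ is $I(X_A;Y|X_{S\setminus A},\Theta)$ at the given $\omega$, and $I^M_\omega(A)$ increases to it as $M\to\infty$. As in [6], we measure the cost of not knowing $\beta$ by

$$\iota_\beta=\log\frac{P(Y^T|X^T,S,\beta)}{P(Y^T|X^T,S)}.$$

It vanishes when $\beta$ is known, and its mean is $I(\beta;Y^T|X^T,S)$.

For the CS problems we take the nonzero coefficients equal to one, as in [1], and

$$X_n=\sqrt r\,\Theta+\sqrt{1-r}\,V_n,\qquad\Theta\sim\mathcal N(0,1),\quad V\sim\mathcal N(0,\Sigma).\tag{4}$$

Here $\Theta$ and $V$ are independent, and $r\in[0,1)$ may depend on $N$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\lambda_0,\lambda_0]$ for a constant $\lambda_0$. Up to scaling, $\Sigma=I$ gives the design of [1] with correlation coefficient $r$. The linear and 1-bit observation models are

$$Y=\sum_{n\in S}X_n+W,\qquad W\sim\mathcal N(0,\sigma^2),\tag{5}$$

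$$Y=\mathbb 1\Big\{\sum_{n\in S}X_n\ge0\Big\}.\tag{6}$$

## 3. CONDITIONS FOR RECOVERY

We first state a sufficient condition for finite $N$, and then give conditions under which it is asymptotically necessary.

### 3.1. Sufficiency – Dependent covariates

**Theorem 3.1** *For every $\rho\in[0,1)$, $\epsilon\in(0,1]$ and $M\ge e^2$ there is a constant $C=C(\rho,\epsilon,M)$ with the following property. Suppose that the covariates are $\rho$-correlated given $\Theta$ and that $g\ge C\log\log(20K)$. Fix $d,\gamma\ge0$. Call $\omega$ admissible if every $A\subseteq S$ with $|A|>d$ satisfies*

$$T\,I^M_\omega(A)\ge(1+\epsilon)\log\binom{N-K}{|A|}+C\Big[\log\binom K{|A|}+\gamma\Big]\tag{7}$$

*and*

$$I_\omega(A)\le\frac gC\,I^M_\omega(A).\tag{8}$$

*Then*

$$P_{Cd}(E)\le P(\omega\text{ is not admissible})+P(\iota_\beta>\gamma)+Ce^{-g/C}.$$

*The choice $d=0$ gives exact recovery.*

The first term in (7) counts the ways of replacing $A$, and each sample contributes $I^M_\omega(A)$ toward ruling them out. Nothing is subtracted from this information, and $\rho$ enters only through $C$. The term $\log\binom K{|A|}$ is negligible for every $A$ when $K=N^{o(1)}$. It is also negligible for $|A|$ proportional to $K$ whenever $N/K\to\infty$. Condition (8) is mild, since it lets truncation lose a factor of order $\log(N/K)$.

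Two examples with $K=1$ and $Y=X_S$ explain the form of (3). If the covariates come in identical pairs, the mutual information is positive but recovery is impossible, so $\rho=1$ cannot be allowed.

Next, let $X_n$ be a uniform bit $\Theta$ flipped independently with probability $\delta\in(0,1/2)$. Pairwise correlations are bounded away from one, and (2) equals $\log N/\log2$. By Theorem 3.2 below, the true threshold is the larger value $\log N/h_2(\delta)$, where $h_2$ is the binary entropy. A pairwise condition would therefore not suffice, and a common factor must be placed in $\Theta$.

### 3.2. Necessity – Exchangeable and finite-alphabet covariates

Now let the whole model depend on $N$. We call it *regular* if, for every $\eta>0$,

$$\lim_{M\to\infty}\limsup_{N\to\infty}P\big(I^M_\omega(A)<(1-\eta)I_\omega(A)\text{ for some }A\subseteq S\big)=0.$$

This is a uniform integrability condition. It holds if $E_\omega\log^2\ell_{\omega,A}\le\kappa I_\omega(A)<\infty$ for a constant $\kappa$, because then $I_\omega(A)-I^M_\omega(A)\le\kappa I_\omega(A)/\log M$. Define

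$$T^*_d=\max_{A\subseteq S,\ |A|>d}\frac{|A|\,g}{I_\omega(A)},$$

which is random through $\omega$.

**Theorem 3.2** *Fix $\rho<1$, $c>0$ and $\epsilon\in(0,1)$. Consider a regular model with $K\le N^{1-c}$ whose covariates are $\rho$-correlated given $\Theta$. Assume one of the following:*

*(a) $X$ is exchangeable given $\Theta$.*

*(b) $\Theta$ is constant, $\mathcal X$ is a fixed finite set, $TK\le N^{1-c}$, and either the $X_n$ have a common marginal law or $T=N^{o(1)}$.*

*Then the following statements hold as $N\to\infty$.*

*(i) Exact recovery. If $K=N^{o(1)}$ and $E\iota_\beta=o(\log N)$, then*

$$P\big(T<(1-\epsilon)T_0^*\big)-o(1)\le P(E)\le P\big(T<(1+\epsilon)T^*_0\big)+o(1).$$

*(ii) Almost exact recovery. Let $E\iota_\beta=o(K\log N)$. If $P(T<(1+\epsilon)T^*_{\alpha K})\to0$ for every $\alpha\in(0,1)$, then $P_{\alpha K}(E)\to0$ for every such $\alpha$. Conversely, for every such $\alpha$,*

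$$P_{\epsilon\alpha K/4}(E)\ge P\big(T<(1-\epsilon)T^*_{\alpha K}\big)-o(1).$$

*The upper bounds on the error probability need neither (a) nor (b).*

By Proposition 2.1, every exchangeable law falls under (a), with $\Theta$ its empirical distribution. As in [5, 6], the information is evaluated at individual values of $\beta$. Part (i) shows that averaging it over $\beta$ would not give a sufficient condition in general.

The hypotheses of (i) are automatic in the classical setting. Take fixed $K$, a fixed infinite exchangeable sequence with de Finetti measure $\Theta$, a fixed observation model with $I(X_S,\beta;Y)<\infty$, and $T=O(\log N)$. Regularity follows from monotone convergence. The increments of $E\iota_\beta$ in $T$ decrease to zero, because an infinite sample determines the law of $(X_S,Y)$. Hence $E\iota_\beta=o(\log N)$.

## 4. APPLICATIONS TO CS MODELS

Throughout this section the design is (4), $\epsilon\in(0,1)$ is fixed, and

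$$\log\log(20K)=o(\log(N/K)).\tag{9}$$

This range includes all $K\le N^{1-c}$. By Proposition 2.1, the covariates are $\rho$-correlated given $\Theta$ with $\rho=(\lambda_0^2-1)/(\lambda_0^2+1)$, for every $r$. In both models the information is determined by

$$v_A=\operatorname{Var}\Big(\sum_{n\in A}V_n\,\Big|\,V_{S\setminus A}\Big).$$

**Lemma 4.1** *We always have $|A|/\lambda_0\le v_A\le\lambda_0|A|$. With probability tending to one over $S$, $v_A=(1+o(1))|A|$ uniformly over $A\subseteq S$ with $|A|\ge\alpha K$, for each fixed $\alpha>0$. If $K=N^{o(1)}$, this holds uniformly over all nonempty $A\subseteq S$.*

### 4.1. Compressive sensing with measurement noise

**Theorem 4.1** *Consider (4) and (5) under (9), and assume that $\mathrm{snr}=(1-r)K/\sigma^2$ is bounded. Let*

$$T_{\rm lin}=\frac{2K\log(N/K)}{\log(1+\mathrm{snr})}.$$

*If $T\ge(1+\epsilon)T_{\rm lin}$, then $P_{\alpha K}(E)\to0$ for every $\alpha>0$, and $P(E)\to0$ when $K=N^{o(1)}$. If $T\le(1-\epsilon)T_{\rm lin}$, then $P_{\epsilon K/8}(E)\to1$.*

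The common factor only scales the signal power by $1-r$, in agreement with [4]. The matrix $\Sigma$ has no first-order effect.

### 4.2. 1-bit quantized compressive sensing

Let $\Phi$ be the standard normal distribution function and $\xi\sim\mathcal N(0,1)$. For $u\in(0,1]$, put

$$\varphi(u)=E\,h_2\big(\Phi(\xi\sqrt{1/u-1})\big).$$

Then $\varphi(1)=\log2$, and we will see that $\varphi(u)$ is of order $\sqrt u$.

**Theorem 4.2** *Consider (4) and (6) under (9), and let*

$$T_{\rm bit}=\frac{K\log(N/K)}{\varphi(u_*)},\qquad u_*=\frac{1-r}{1+(K-1)r}.$$

*If $T\ge(1+\epsilon)T_{\rm bit}$, then $P(E)\to0$. If $T\le(1-\epsilon)T_{\rm bit}$, then $P_{\epsilon K/8}(E)\to1$, and hence $P(E)\to1$.*

Here recovery is exact in the whole range (9). For $r=0$, every well-conditioned correlation matrix attains the counting bound $K\log_2(N/K)$. For $r\le1/2$, the threshold has order $\sqrt{1+Kr}\,K\log(N/K)$. It therefore keeps the order $K\log(N/K)$ exactly when $r=O(1/K)$, whereas [1] assumed $r=O(K^{-3/2})$.

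## 5. CONCLUSIONS

When conditional maximal correlations are bounded away from one, the mutual information bound for regular sparse models holds without a dependence penalty. It gives exact recovery for $K=N^{o(1)}$ and almost exact recovery for polynomial $K$, provided the latent parameter has negligible cost. The bound is tight for the exchangeable, finite-alphabet and Gaussian classes treated above.

We have not found the best coefficient of $\log\binom K{|A|}$ in (7). For polynomial $K$, our exact recovery bound is therefore shown to be sharp only when small sets $A$ are not the bottleneck, as in Theorem 4.2. Models whose information per sample diverges, and computationally efficient decoders, are also left open.

## APPENDIX: PROOFS

For a function $f$ of $(\Theta,X,y)$, write $\|f\|^2=E\int f^2\,d\nu$. The operator $E_B$ always acts with $y$ fixed. By Cauchy–Schwarz in $y$, (3) extends to such functions. Put $\Lambda=(1+\rho)/(1-\rho)$.

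### A. Proof of Proposition 2.1

Case 1 is immediate.

*Case 2.* Given $(\Theta,X_B)$, the other $n=N-|B|$ covariates are a uniformly random arrangement of a known multiset. Label its elements $1,\dots,n$. The labels assigned to $A$ and $A'$ form a uniform pair of disjoint sets $U,U'$ of sizes $k,k'$, where $k+k'\le n/2$. The orders within these sets are independent and uniform. Averaging them out preserves $E[ff']$ and does not increase the norms, so it suffices to bound the maximal correlation of $U$ and $U'$.

We use the standard contraction argument [15, Ch. 13]. Call two sets adjacent if they differ by one swap. Let $\pi$ transpose some $x\in U$ with some $x'\notin U$. Then $\pi U'$ has the correct conditional law given $\pi U$. It differs from $U'$ only if $x'\in U'$, which has probability $k'/(n-k)$, and in that case the two are adjacent.

Hence $E[\,\cdot\,|U]$ multiplies Lipschitz constants by at most $k'/(n-k)$. Similarly, $E[\,\cdot\,|U']$ multiplies them by at most $k/(n-k')$. The squared maximal correlation is the top eigenvalue of the composition on mean-zero functions, so it is at most

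$$\frac{kk'}{(n-k)(n-k')}\le\frac{kk'}{n^2/2+kk'}\le\frac19.$$

*Case 3.* The conditional covariance given $(\Theta,X_B)$ is a Schur complement, so its eigenvalues lie in $[\lambda_1,\lambda_2]$. The maximal correlation of jointly Gaussian vectors is attained by linear functions [16]. Wielandt's inequality bounds the correlation of linear functions with orthogonal coefficient vectors by $(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$.

*Case 4.* The hypotheses are preserved by conditioning on $X_B$, so take $B=\emptyset$. Theorem 1.7 of [14], applied to the two blocks $A$ and $A^c$, gives a constant $C_1$ such that

$$\operatorname{Ent}f\le C_1\big[E\operatorname{Ent}(f|X_{A^c})+E\operatorname{Ent}(f|X_A)\big]\qquad\text{for all }f\ge0.$$

Expanding around $f=1$ gives the same inequality for variances. If $f$ is a function of $X_A$, the last term vanishes. Thus $\operatorname{Var}E[f|X_{A^c}]\le(1-1/C_1)\operatorname{Var}f$, and $\rho^2=1-1/C_1$ works. ∎

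### B. Cores of competing sets

For $B\subseteq B'$, define

$$H_\omega(B'|B)=\big\|\sqrt{w_{\omega,B'}}-\sqrt{w_{\omega,B}}\big\|^2=2-2E\!\int\!\sqrt{w_{\omega,B'}\,w_{\omega,B}}\,d\nu.$$

This measures what $X_{B'}$ reveals about $Y$ beyond $X_B$. By Jensen's inequality it is nondecreasing in $B'$.

The first lemma is a conditional, dual form of Bradley's inequality [7], with the same random-sign proof.

**Lemma B.1** *Let $B,U_1,\dots,U_m$ be disjoint with total size at most $N/2$. For every square-integrable $f$,*

$$\sum_{k=1}^m\|E_{B\cup U_k}f-E_Bf\|^2\le\Lambda\|f-E_Bf\|^2.$$

*Proof.* Let $f_k=E_{B\cup U_k}f-E_Bf$. Split the indices into two groups, with sums $f_+$ and $f_-$. By (3),

$$\|f_++f_-\|^2\le(1+\rho)(\|f_+\|^2+\|f_-\|^2)\le\Lambda\|f_+-f_-\|^2.$$

Averaging over a uniformly random split gives $\|\sum_kf_k\|^2\le\Lambda\sum_k\|f_k\|^2$. Now apply Cauchy–Schwarz to $\sum_k\|f_k\|^2=\langle f-E_Bf,\sum_kf_k\rangle$. ∎

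We use the Park–Pham theorem [8, Theorem 1.1] in the following form. There is an absolute constant $c_1\ge1$ with this property. Let $\mathcal H$ be an increasing family of subsets of a finite set, whose minimal members have size at most $K$. Suppose that a random set, containing each element independently with probability $p'$, lies in $\mathcal H$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$, and

$$\sum_{G\in\mathcal G}p^{|G|}\le\frac12,\qquad p=\frac{p'}{c_1\log(20K)}.\tag{10}$$

**Lemma B.2** *Let $K\le N/4$ and $\tau\in(0,1]$. Fix $\omega$ and $A\subseteq S$ with $I_\omega(A)<\infty$, and put $B_0=S\setminus A$. There exist $p\in(0,1)$ and a family $\mathcal B$ of supersets of $B_0$ such that*

$$\log\frac1p\le c_0\Big(\frac1\tau+\log\Lambda+\log\log(20K)\Big),\qquad\sum_{B\in\mathcal B}p^{|B\setminus B_0|}\le2,$$

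*and every $K$-set $S'\supseteq B_0$ contains some $B\in\mathcal B$ with $H_\omega(S'|B)\le\tau I_\omega(A)$. The constant $c_0$ is absolute.*

We call such a $B$ a core of $S'$. Cores play a role similar to fingerprints in the container method [17, 18].

*Proof.* Write $I=I_\omega(A)$. If $I=0$, take $\mathcal B=\{B_0\}$. Otherwise fix $B\supseteq B_0$ with $|B|\le K$. Call $U\subseteq[N]\setminus B$ *heavy for $B$* if $H_\omega(B\cup U|B)>\tau I$.

*Step 1: few disjoint sets are heavy.* Let $\ell=w_\omega/w_{\omega,B}$ and $E^\circ[\,\cdot\,]=E\int(\cdot)\,w_{\omega,B}\,d\nu$. Then $E_B\ell=1$, and the chain rule gives

$$E^\circ[\ell\log\ell-\ell+1]=I-E_\omega\log\frac{w_{\omega,B}}{w_{\omega,B_0}}\le I.$$

Put $R=e^{1+8/\tau}$, $\ell_1=\min(\ell,R)$ and $\ell_2=\ell-\ell_1$. The function $\ell\log\ell-\ell+1$ is at least $(\sqrt\ell-1)^2$ everywhere, and at least $8\ell/\tau$ when $\ell>R$. Hence

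$$E^\circ(\ell_1-1)^2\le4RI,\qquad E^\circ\ell_2\le\tau I/8.$$

Write $E_{B\cup U}\ell=1+x_1+x_2$, where $x_k=E_{B\cup U}\ell_k-E_B\ell_k$. Since $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)$, considering which of $|x_1|,|x_2|$ is larger gives

$$H_\omega(B\cup U|B)=E^\circ\big(\sqrt{1+x_1+x_2}-1\big)^2\le4E^\circ x_1^2+2E^\circ|x_2|\le4E^\circ x_1^2+\tau I/2.$$

A heavy set therefore has $E^\circ x_1^2>\tau I/8$. Apply Lemma B.1 to $f=\ell_1\sqrt{w_{\omega,B}}$, for which $\|f-E_Bf\|^2\le4RI$. Among disjoint sets of total size at most $N/4$, at most $b=32R\Lambda/\tau$ are heavy.

*Step 2: a sparse random set is usually not heavy.* Let $m=\lceil8b\rceil$ and $p'=1/(16m)$. Independently assign each element outside $B$ to at most one of $U_1,\dots,U_m$, with probability $p'$ for each. By Markov's inequality, their total size exceeds $N/4$ with probability at most $1/4$. By symmetry and Step 1,

$$P(U_1\text{ is heavy})\le\frac14+\frac bm<\frac12.$$

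Let $\mathcal H_B$ consist of the subsets of $[N]\setminus B$ that contain a heavy set of size at most $K$. All its members are heavy, by monotonicity. The Park–Pham theorem gives a family $\mathcal G_B$ satisfying (10), and its members are necessarily nonempty. The value of $p$ does not depend on $B$ and obeys the stated bound.

*Step 3: iteration.* Let $\mathcal B$ consist of the sets of size at most $K$ that can be reached from $B_0$ by moves $B\to B\cup G$ with $G\in\mathcal G_B$. By (10), the sets reached in $k$ moves contribute at most $2^{-k}$ to $\sum p^{|B\setminus B_0|}$. The whole sum is thus at most $2$.

Given $S'$, start from $B=B_0$. While $S'\setminus B$ is heavy for $B$, it contains some $G\in\mathcal G_B$, which we add to $B$. The process stops after at most $K$ moves, at a core. ∎

### C. Pairwise bounds

Let $Z_{\omega,A}=\log\min(\ell_{\omega,A},M)$, and write $\sum_tZ_{\omega,A}$ for its sum over the $T$ samples.

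**Lemma C.1** *Let $M\ge e^2$, $Z=Z_{\omega,A}$ and $h=H_\omega(S|S\setminus A)$. Then*

$$h\le I^M_\omega(A)\le4Mh,\qquad E_\omega\big[Z^2\max(1,e^{-Z/2})\big]\le4MI^M_\omega(A).\tag{11}$$

*Moreover, with $J=TI^M_\omega(A)$ and $\epsilon\in(0,1]$,*

$$P_\omega\Big(\sum_tZ<(1-\epsilon/4)J\Big)\le e^{-\epsilon^2J/(128M)}.\tag{12}$$

*Proof.* Use $E^\circ$ and $\ell$ as above, with $B=S\setminus A$. Then $h=E^\circ(\sqrt\ell-1)^2$ and $I^M_\omega(A)=E^\circ[\ell Z-\ell+1]$. So (11) follows from the pointwise inequalities

$$(\sqrt\ell-1)^2\le\ell Z-\ell+1\le4M(\sqrt\ell-1)^2,\qquad\max(\ell,\sqrt\ell)\,Z^2\le4M(\sqrt\ell-1)^2.$$

For $\ell\le M$, the first pair follows from $2(1-\ell^{-1/2})\le\log\ell\le\ell-1$, and the last inequality from $|\log\ell|\le2\ell^{-1/4}|\sqrt\ell-1|$. For $\ell>M$, all three follow from $\ell/4\le(\sqrt\ell-1)^2\le\ell$ and $2\le Z\le\sqrt M$.

For $0<\lambda\le1/2$, Taylor's formula and (11) give $E_\omega e^{-\lambda Z}\le\exp\{(-\lambda+2M\lambda^2)I^M_\omega(A)\}$. The Chernoff bound with $\lambda=\epsilon/(16M)$ gives (12). ∎

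Let $L(\omega)$ be the product of $w_\omega(Y)$ over the samples. It is the density of the data $(\Theta^T,X^T,Y^T)$ with respect to a measure $\mu$ that does not depend on $\omega$. The second part of the next lemma uses a clipped likelihood ratio as a robust test, an idea that goes back to Huber [19].

**Lemma C.2** *Let $\omega=(S,\beta)$, $\omega'=(S',\beta')$, $A=S\setminus S'$ and $a=(1-\rho^2)/(16M)$. Then*

$$\int\sqrt{L(\omega)L(\omega')}\,d\mu\le e^{-aTI^M_\omega(A)}.\tag{13}$$

*For every $F\subseteq S'$, $s\in[1/2,1)$ and real $\theta$,*

$$P_\omega\Big(\sum_tZ_{\omega',F}\ge\theta\Big)\le\exp\Big\{-s\theta+\frac{3MT}{1-s}H_\omega(S'|S'\setminus F)\Big\}.\tag{14}$$

*Proof.* For (13), let $B=S\cap S'$ and $f=\sqrt{w_\omega}$. Condition (3) gives $\|E_{S'}f-E_Bf\|\le\rho\|f-E_Bf\|$. Since $w_{\omega'}$ depends on $X$ only through $X_{S'}$,

$$\|f-\sqrt{w_{\omega'}}\|^2\ge\|f-E_{S'}f\|^2\ge(1-\rho^2)\|f-E_Bf\|^2.$$

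Put $z=\sqrt{w_{\omega,B}}$, so that $0\le E_Bf\le z$. Then

$$E_B(f-E_Bf)^2=z^2-(E_Bf)^2\ge z(z-E_Bf)=\tfrac12E_B(f-z)^2.$$

The affinity of one sample is $1-\frac12\|f-\sqrt{w_{\omega'}}\|^2$, which is therefore at most $1-(1-\rho^2)H_\omega(S|B)/4$. Now (11) gives (13).

For (14), let $B=S'\setminus F$, $\ell'=\ell_{\omega',F}$, $u=\min(\ell',M)^s$ and $\kappa=(1-s)/(2M)$. Taylor's formula for $u^{1/s}$ on $[0,M]$ gives

$$(u-1)+\kappa(u-1)^2\le s(\ell'-1).$$

With $x=\sqrt{w_{\omega,S'}}$ and $z=\sqrt{w_{\omega,B}}$,

$$\begin{aligned}x^2(u-1)&=z^2(u-1)+2z(x-z)(u-1)+(x-z)^2(u-1)\\&\le z^2\big[(u-1)+\kappa(u-1)^2\big]+(1/\kappa+M)(x-z)^2\\&\le sz^2(\ell'-1)+\frac{3M}{1-s}(x-z)^2.\end{aligned}$$

Apply $E\int(\cdot)\,d\nu$. The left side gives $E_\omega u-1$, because $u$ is a function of $(\Theta,X_{S'},y)$. The first term on the right gives zero, because $E_B\ell'=1$. Hence $E_\omega u\le1+3MH_\omega(S'|B)/(1-s)$. Markov's inequality for the product of $T$ independent copies of $u$ gives (14). ∎

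### D. Proof of Theorem 3.1

Let $a$ be as in Lemma C.2, $\eta=\epsilon a/32$ and $\lambda=\eta\epsilon/(24M)$. We take $C$ large in terms of $\rho,\epsilon,M$. Since $g\ge C$, we have $K\le N/4$.

*Step 1: good hypotheses.* We use threshold tests in the manner of [6]. Say that $\omega$ *passes* if

$$\sum_tZ_{\omega,F}\ge(1+\epsilon/2)\,n_{|F|}\qquad\text{for all }F\subseteq S\text{ with }|F|>d.$$

Call $\omega$ *good* if it is admissible, passes, and satisfies $L(\omega)\le e^\gamma\bar L(S)$. Here $\bar L(S)$ is the average of $L(S,\beta)$ over the prior of $\beta$.

We have $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$. If $C\ge128M/\epsilon^2$, then (7), (12) and a union bound show that the true $\omega$ satisfies

$$P(\omega\text{ is not good})\le P(\omega\text{ is not admissible})+P(\iota_\beta>\gamma)+\sum_{i\ge1}e^{-\epsilon^2ig/(128M)}.\tag{15}$$

*Step 2: reduction to pairs.* Given the data, let $x$ be the posterior probability that $\omega$ is good. Let $z\le x^2$ be the probability that two independent posterior draws $\omega,\omega'$ are both good and have $|S\setminus S'|>Cd$.

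If $x>0$, draw a center from the posterior conditioned on being good. The ball of radius $Cd$ around it has expected posterior mass at least $(x^2-z)/x\ge x-\sqrt z$. The optimal decoder chooses a ball of largest posterior mass, and the posterior does not depend on $\Theta^T$. Thus

$$P_{Cd}(E)\le P(\omega\text{ is not good})+\sqrt{Ez}.\tag{16}$$

The data have density $\mathcal Z=\binom NK^{-1}\sum_S\bar L(S)$ with respect to $\mu$. If $\omega$ and $\omega'$ are good, then $\binom NKe^\gamma\mathcal Z\ge\max(L(\omega),L(\omega'))$, and so

$$\frac{L(\omega)L(\omega')}{\mathcal Z}\le\binom NKe^\gamma\min(L(\omega),L(\omega')).$$

Integrating against $\mu$ and the priors of $\omega$ and $\omega'$ gives

$$Ez\le e^\gamma\sup_{\omega\text{ admissible}}\ \sum_{S':\,|S\setminus S'|>Cd}q_\omega(S'),\tag{17}$$

where

$$q_\omega(S')=\sup_{\beta'}\int\min(L(\omega),L(\omega'))\,\mathbb 1\{\omega'\text{ passes}\}\,d\mu.$$

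*Step 3: counting competitors.* Fix an admissible $\omega$ and a set $A\subseteq S$ of size $i>Cd$. Put $J=TI^M_\omega(A)$, so that $J\ge n_i\ge ig$.

Apply Lemma B.2 with $\tau=\min(1,\lambda C/g)$, and choose a core $B$ for each $S'$ with $S\setminus S'=A$. By (8),

$$TH_\omega(S'|B)\le\lambda J.\tag{18}$$

Since $1/\tau\le1+g/(\lambda C)$ and $\log\log(20K)\le g/C$, we have $\log(1/p)\le\eta g/2$ for large $C$. Together with (7) and $C\ge2/\eta$, this gives

$$e^\gamma\binom Kip^{-i}\le e^{\eta J}.\tag{19}$$

Let $F=S'\setminus B$ and $j=|F|\le i$. There are at most $2p^{-i}$ possible cores, and $F$ is disjoint from $S$. So at most $2p^{-i}e^{n_j}$ competitors have a given value of $j$. Let $q_{A,j}$ be the sum of $q_\omega(S')$ over them.

*Case 1: $n_j\le aJ/2$.* Since $\min(L,L')\le\sqrt{LL'}$, (13) and (19) give

$$e^\gamma\binom Kiq_{A,j}\le2e^{\eta J+aJ/2-aJ}\le2e^{-aJ/4}.$$

*Case 2: $n_j>aJ/2$.* We first check that $j>d$, so that $F$ is one of the sets tested by $\omega'$. We have

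$$n_j\le j\log\frac{e(N-K)}j\le2j\log\frac{N-K}i+i\le\Big(\frac{2j}i+\frac1g\Big)n_i.$$

Also $n_j>an_i/2$. For $C\ge8/a$, these bounds imply $j>ai/8>d$.

Now apply (14) with $s=1-\epsilon/8$ and $\theta=(1+\epsilon/2)n_j$. Using (18) and $s(1+\epsilon/2)\ge1+\epsilon/4$, we obtain $q_\omega(S')\le e^{-(1+\epsilon/4)n_j+\eta J}$. Therefore

$$e^\gamma\binom Kiq_{A,j}\le2e^{2\eta J-\epsilon n_j/4}\le2e^{-\epsilon aJ/16}.$$

*Step 4: summation.* In both cases the bound is at most $2e^{-\epsilon aig/16}$. Summing over $A$, $j$ and $i$ in (17) gives

$$Ez\le\sum_{i\ge1}2(i+1)e^{-\epsilon aig/16}.$$

Combining this with (15) and (16) proves the theorem for large $C$. ∎

### E. Proof of Theorem 3.2

Take $d=0$ in part (i) and $d=\alpha K$ in part (ii). In both cases, uniformly over $d<i\le K$,

$$n_i=(1+o(1))\,ig,\qquad\log\binom Ki=o(ig).\tag{20}$$

We use twice the fact that the negative part of a log-likelihood ratio has mean at most one under the law in its numerator.

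*Sufficiency.* By Markov's inequality we can choose $\gamma$ with $P(\iota_\beta>\gamma)\to0$, where $\gamma=o(g)$ in (i) and $\gamma=o(Kg)$ in (ii). Given $\delta>0$, regularity provides $M$ such that $I^M_\omega(A)\ge(1-\epsilon/4)I_\omega(A)$ for all $A$, with probability at least $1-\delta-o(1)$.

On this event, $T\ge(1+\epsilon)T^*_d$ implies $TI^M_\omega(A)\ge(1+\epsilon/2)|A|g$ for $|A|>d$. By (20), for large $N$ such an $\omega$ is admissible with $\epsilon/4$ in place of $\epsilon$. Theorem 3.1 gives

$$P_{Cd}(E)\le P\big(T<(1+\epsilon)T^*_d\big)+\delta+o(1).$$

Since $C$ does not depend on $\alpha$, both upper bounds follow. When $\beta$ is known, this argument works under (9) in place of $K\le N^{1-c}$.

*Necessity.* We use the change of measure of Verdú and Han [20], as adapted to support recovery in [6].

**Lemma E.1** *Let $g\to\infty$, and let $d=0$ or $d=\alpha K$ with $\alpha\in(0,1)$ fixed. To each $\omega$ in a set $\Omega$, assign a set $A\subseteq S$ of size $i>d$ and a conditional density $R_\omega(y|\Theta,X)$. Suppose that $R_\omega$ is determined by $S\setminus A$, $\beta$ and a label with $e^{o(ig)}$ possible values, uniformly in $i$. Then, for any decoders,*

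$$P\Big(\omega\in\Omega,\ \ \sum_t\log\frac{w_\omega}{R_\omega}\le(1-\epsilon/2)ig,\ \ |S\setminus\hat S|\le\epsilon d/4\Big)\to0.$$

*Proof.* Put $D=\epsilon d/4$. The number of $K$-sets within distance $D$ of $\hat S$ is one if $D<1$, and is at most $2^K(eN/D)^D$ otherwise. In either case it is at most $e^{(\epsilon/4+o(1))ig}$.

On the event in question, $L(\omega)\le e^{(1-\epsilon/2)ig}\prod_tR_\omega$. For fixed $S\setminus A$, $\beta$ and label, the product integrates to one against $\mu$. The probability is therefore at most

$$\sum_{i>d}\frac{\binom N{K-i}}{\binom NK}\,e^{(1-\epsilon/4+o(1))ig}.$$

The ratio of binomial coefficients is at most $e^{-ig}$, so the sum tends to zero. ∎

Let $\Omega=\{T<(1-\epsilon)T^*_d\}$. For $\omega\in\Omega$, choose $A$ of size $i>d$ with $TI_\omega(A)<(1-\epsilon)ig$, and put $B=S\setminus A$.

Suppose that $I^M_\omega(A)\ge(1-\eta)I_\omega(A)$. By (11), $\sum_tZ_{\omega,A}$ has mean at most $(1-\epsilon)ig$ and variance at most $4Mig$. The nonnegative remainder $\sum_t(\log\ell_{\omega,A}-Z_{\omega,A})$ has mean at most $\eta ig$. The inequalities of Chebyshev and Markov give

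$$P_\omega\Big(\sum_t\log\ell_{\omega,A}>(1-3\epsilon/4)ig\Big)\le\frac{256M}{\epsilon^2g}+\frac{8\eta}\epsilon.$$

By regularity, the probability that this event occurs with $\omega\in\Omega$ tends to zero. It remains to find $R_\omega$ as in Lemma E.1 such that

$$P\Big(\omega\in\Omega,\ \sum_t\log\frac{w_{\omega,B}}{R_\omega}>\epsilon ig/4\Big)\to0.\tag{21}$$

Under (a), take $R_\omega=w_{\omega,B}$. By conditional exchangeability, it is determined by $B$, $\beta$ and the positions of $A$ in the ordered set $S$. There are $\binom Ki=e^{o(ig)}$ choices of positions, and (21) is trivial.

Under (b), let $Q_n$ be the law of $X_n$. If the marginals agree, put $\tilde Q_n=Q_n$. Otherwise let $\tilde Q_n(x)$ be proportional to $\lceil TQ_n(x)\rceil$, which leaves at most $(T+1)^{|\mathcal X|}=N^{o(1)}$ possibilities. In both cases $\mathrm{KL}(Q_n\|\tilde Q_n)\le|\mathcal X|/T$.

Define $R_\omega$ by averaging $p(y|X_S,\beta)$ over $X_A\sim\prod_{n\in A}\tilde Q_n$, with $X_B$ fixed. The label consists of the positions of $A$ and the laws $\tilde Q_n$ for $n\in A$, so it has $e^{o(ig)}$ values. Let $\mathrm{TC}(S)$ be the Kullback–Leibler divergence of the law of $X_S$ from the product of its marginals. Data processing and the chain rule give

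$$E_\omega\sum_t\log\frac{w_{\omega,B}}{R_\omega}\le T\cdot\mathrm{TC}(S)+|\mathcal X|\,i.\tag{22}$$

List $S$ in random order as $s_1,\dots,s_K$, so that $\mathrm{TC}(S)=\sum_kI(X_{s_k};X_{s_1},\dots,X_{s_{k-1}})$. Bounding mutual information by the $\chi^2$ divergence,

$$I(X_n;X_U)\le\sum_{x:\,Q_n(x)>0}\operatorname{Var}(E_Uf_x),\qquad f_x=\frac{\mathbb 1\{X_n=x\}}{\sqrt{Q_n(x)}}.$$

Given $s_k=n$, the set $\{s_1,\dots,s_{k-1}\}$ has the same law as each of $\lfloor N/(2K)\rfloor$ disjoint random $(k-1)$-subsets of $[N]\setminus\{n\}$. Since $\operatorname{Var}f_x\le1$, Lemma B.1 yields

$$E\,\mathrm{TC}(S)\le\frac{K|\mathcal X|\Lambda}{\lfloor N/(2K)\rfloor}=O(K^2/N).$$

In part (i), $TK^2/N\to0$. In part (ii), $TK^2/N=o(K)$ and $i>\alpha K$. Thus (22) and Markov's inequality give (21), and Lemma E.1 proves both lower bounds. ∎

### F. Proofs for the CS models

**Proof of Lemma 4.1.** The first claim holds because conditional covariances have eigenvalues in $[1/\lambda_0,\lambda_0]$.

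The matrix $\Delta=\Sigma-I$ has zero diagonal and operator norm at most $\lambda_0$. Define

$$\Gamma(U,U')=\max_{x\in[-1,1]^{U'}}\|\Delta_{U,U'}\,x\|_2,\qquad\Gamma=\Gamma(S,S).$$

With $B=S\setminus A$, we have $v_A=|A|+\mathbf 1^\top\Delta_{A,A}\mathbf 1-\mathbf 1^\top\Delta_{A,B}\Sigma_{B,B}^{-1}\Delta_{B,A}\mathbf 1$. Hence

$$\big|v_A-|A|\big|\le\Gamma\sqrt{|A|}+\lambda_0\Gamma^2.\tag{23}$$

We bound $E\Gamma$ by the random restriction argument used in [21]. Let $\tilde S$ contain each index independently with probability $\delta=2K/N$. Then $P(|\tilde S|\ge K)\ge1/2$, so monotonicity gives $E\Gamma\le2E\Gamma(\tilde S,\tilde S)$.

Let $G$ be a uniformly random subset of $[N]$. Each off-diagonal position lies in $G\times G^c$ with probability $1/4$. By convexity,

$$\Gamma(\tilde S,\tilde S)\le4\,E\big[\Gamma(\tilde S\cap G,\tilde S\setminus G)\,\big|\,\tilde S\big].$$

Condition on $G$ and on $U=\tilde S\cap G$. For $n\notin G$, let $a_n=\Delta_{U,\{n\}}$ and $b_n=\mathbb 1\{n\in\tilde S\}$. Then

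$$\Gamma(U,\tilde S\setminus G)=\sup_{\|z\|_2\le1}\sum_{n\notin G}b_n|\langle a_n,z\rangle|.$$

Center the $b_n$, symmetrize, and remove the absolute values by the contraction principle. The conditional mean of this supremum is then at most

$$\delta\lambda_0\sqrt N+2\Big(\delta\sum_n\|a_n\|_2^2\Big)^{1/2}\le\delta\lambda_0\sqrt N+2\lambda_0\sqrt{\delta|U|}.$$

Since $E|U|\le\delta N$, we obtain $E\Gamma\le48\lambda_0K/\sqrt N$. Thus $\Gamma=o(\sqrt K)$ in probability, and $\Gamma\to0$ in probability if $K=N^{o(1)}$. Now use (23). ∎

In the next two proofs, $S$ is restricted to the event of Lemma 4.1. Both converses use Lemma E.1 with $A=S$, $d=K/2$ and a single reference density $R$. By Chebyshev's inequality, it suffices to show that $\log(w_\omega/R)$ has mean $(1+o(1))I_*$ and second moment $O(I_*)$. Here $I_*$ is $\frac12\log(1+\mathrm{snr})$ for (5) and $\varphi(u_*)$ for (6).

**Proof of Theorem 4.1.** Let $e_1\sim\mathcal N(0,1)$ and $e_2\sim\mathcal N(0,x)$ be independent. For bounded $x,x'\ge0$, the variable

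$$\zeta=\frac12\Big[\log(1+x')+\frac{(e_1+e_2)^2}{1+x'}-e_1^2\Big]$$

has $E\zeta=\frac12\big[\log(1+x')+\frac{x-x'}{1+x'}\big]$ and $E\zeta^2=O(x+x')$.

With $x=x'=\mathrm{snr}\cdot v_A/K$, it has the law of $\log\ell_{\omega,A}$. So the model is regular and

$$I_\omega(A)=\tfrac12\log(1+\mathrm{snr}\cdot v_A/K).$$

By Lemma 4.1 and concavity of the logarithm, $T^*_{\alpha K}\le(1+o(1))T_{\rm lin}$ for each fixed $\alpha$. The same holds for $T^*_0$ if $K=N^{o(1)}$. The sufficiency argument in Appendix E now applies.

For the converse, let $R$ be the density of $\mathcal N(\sqrt rK\Theta,\sigma^2(1+\mathrm{snr}))$. Then $\log(w_\omega/R)$ has the law of $\zeta$ with $x'=\mathrm{snr}$ and $x=(1+o(1))\,\mathrm{snr}$. This gives the required moments. ∎

**Proof of Theorem 4.2.** Given $(\Theta,X_{S\setminus A})$, the sum in (6) has variance $(1-r)v_A$. Its total variance is $rK^2+(1-r)v_S$. Since $Y$ is determined by $X_S$,

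$$I_\omega(A)=\varphi(u_A),\qquad u_A=\frac{(1-r)v_A}{rK^2+(1-r)v_S}=(1+o(1))\,u_*\frac{v_A}K.$$

*Properties of $\varphi$.* Write $x_u=\xi\sqrt{1/u-1}$. For $u\le1/2$ its density is at most $\sqrt u$. Treating $u>1/2$ by the supremum norm, we get

$$E|\psi(x_u)|\le2\sqrt u\,\big(\|\psi\|_{L^1}+\|\psi\|_\infty\big)\tag{24}$$

for every bounded integrable $\psi$. Also $\varphi(u)\ge h_2(\Phi(1))\,P(|\xi|\le\sqrt u)$. Hence $\varphi(u)$ lies between two positive constant multiples of $\sqrt u$.

The function $\varphi$ is continuous and increasing, and it is also concave. To see this, let $W$ be a Brownian motion. Then $\varphi(u)$ is the entropy of the sign of $W_1$ given the increments outside a time set of length $u$. By independence of increments, $\varphi(u+\delta)-\varphi(u)$ is the mutual information between one increment of length $\delta$ and the pair formed by that sign and other increments of total length $1-u-\delta$. This is nonincreasing in $u$. In particular, $\varphi(\alpha u)\ge\alpha\varphi(u)$ for $\alpha\in(0,1]$.

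*Regularity.* We have $I_\omega(A)-I^M_\omega(A)=E\psi_M(x_{u_A})$, where

$$\psi_M(x)=\sum_\pm\Phi(\pm x)\Big(\log\frac1{M\Phi(\pm x)}\Big)_+.$$

As $M\to\infty$, $\psi_M\to0$ uniformly and in $L^1$. By (24), we can fix $M$ so that $I^M_\omega(A)\ge(1-\epsilon/4)I_\omega(A)$ for every $A$. Then (8) holds for large $N$.

*Sufficiency.* We check (7) with $d=\gamma=0$ and $\epsilon/4$ in place of $\epsilon$. Let $T\ge(1+\epsilon)T_{\rm bit}$ and $|A|=\alpha K$.

Since $v_A\ge|A|/\lambda_0$ and $\varphi(u)$ has order $\sqrt u$, the left side of (7) is at least $c_2\sqrt\alpha\,Kg$ for a constant $c_2>0$. Once $g\ge C+2$, the right side is at most $\alpha Kg\,[2+\log(e/\alpha)]$. So (7) holds for all $\alpha$ below some constant $\alpha_0>0$.

For $\alpha\ge\alpha_0$, Lemma 4.1 and concavity give $\varphi(u_A)\ge(1-o(1))\alpha\varphi(u_*)$. The left side of (7) is then at least $(1+\epsilon/2-o(1))\alpha Kg$, while the right side is $(1+\epsilon/4+o(1))\alpha Kg$. Thus $\omega$ is admissible, and Theorem 3.1 gives $P(E)\to0$.

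*Necessity.* Put $x=\Theta\sqrt{1/u_*-1}$ and $R(1|\Theta)=\Phi(x)$. The true conditional probability is $P_\omega(Y=1|\Theta)=\Phi(bx)$, where $b=\sqrt{K/v_S}\to1$. Given $\Theta$, the mean of $\log(w_\omega/R)=-\log R(Y|\Theta)$ is

$$-\sum_\pm\Phi(\pm bx)\log\Phi(\pm x).$$

As $b\to1$, this function of $x$ converges to $h_2(\Phi(x))$ uniformly and in $L^1$. By (24), the overall mean is $(1+o(1))\varphi(u_*)$. The conditional second moment is bounded in both norms, so the second moment is $O(\sqrt{u_*})=O(\varphi(u_*))$. Lemma E.1 completes the proof. ∎
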